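# A Dichotomy for Submodular Vertex-Cover with a Fixed Number of Terms

Claude

*Autonomous unpublished manuscript*

## Abstract

Submodular vertex-cover can be solved exactly when the graph is bipartite and the objective has one term for each side. We ask what happens with three terms, or with any fixed number $r$ of terms on arbitrary scopes. There turns out to be a single obstruction, an induced subgraph that we call an *odd ring*. Without an odd ring of width $k$, the problem splits into polynomially many bipartite instances. For disjoint scopes this takes time $n^{O(r^2k)}$, and the exponent is optimal up to a constant factor. With an odd ring of width $k$, every algorithm needs $\Omega(2^k)$ evaluations. Consequently every hereditary class of instances is either polynomial-time solvable or NP-hard, and we determine which. We give applications to pattern potentials and to ordinary weighted vertex-cover.

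## 1 Introduction

The *submodular vertex-cover* problem (SVC) asks for a vertex-cover that minimizes a submodular function. Delong, Veksler, Osokin & Boykov [6] showed that it captures MAP inference with sparse high-order pattern potentials. Its approximability is well understood: for nonnegative objectives, the best ratio achievable with polynomially many evaluations is 2 [9, 11].

Less is known about exact solution. The problem is tractable when the graph is bipartite and the objective is a sum of two terms, one on each side [6, 10, 11]. This case is called SVC-B in [6], where it explains which pattern energies reduce to minimum cut. Yet if one term may see both sides, SVC is NP-hard even on a perfect matching [10, 11]. Tractability therefore depends on how the terms sit on the graph.

A second source of tractability comes from graph theory. A graph without a large induced matching has only polynomially many maximal stable sets [2, 3], and SVC can be solved by trying each one. For linear objectives there are further results, based on tree decompositions [16], even sets [1], and odd cycle transversals with small stability number [5]. Exact submodular minimization is also possible under certain other constraints, such as congruences and complements of lattices [12, 13]. We know of no earlier classification for SVC with three or more terms.

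We give such a classification for every fixed number of terms. Consider the first new case: a tripartite graph with one term on each part. Our result says that a hereditary class of these instances is tractable exactly when, for some $k$, it excludes the induced matching with $k$ edges between *each* of the three pairs of parts. Each pair on its own may contain arbitrarily large induced matchings, so there may be exponentially many maximal stable sets. In general, every tractable hereditary class is solved by a polynomial list of SVC-B instances, and the list does not depend on the objective.

The main tool extends the Balas–Yu theorem [3] to graphs whose parts are arranged around an odd cycle. The corresponding statement for a cycle of four parts is false, by the quasi-polynomial lower bound for separating cliques from stable sets [4]. So an argument that ignores parity, such as branching on vertices with large neighbourhoods [8], cannot give the polynomial bound we need.

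Section 2 defines odd rings, derives the transformation to SVC-B, and proves the lower bounds. Section 3 gives two applications.

## 2 Vertex-Cover Instances Reducible to SVC-B

A *scoped graph* is a simple graph $(\mathcal V,\mathcal E)$ together with *scopes* $S_1,\dots,S_r$ whose union is $\mathcal V$. We write $n=|\mathcal V|\ge2$. The problem is

$$\text{(SVC)}\qquad \text{minimize }\sum_{t=1}^r f_t(\boldsymbol u_{S_t})\quad\text{subject to } u_v+u_w\ge1\ \ \forall vw\in\mathcal E,\quad \boldsymbol u\in\{0,1\}^{\mathcal V}.\tag{1}$$

Each $f_t$ is submodular and is given by a value oracle. It need not be monotone or nonnegative. An evaluation counts as one step, and running times suppress factors polynomial in $r$.

A *cell* is a maximal set of vertices that lie in exactly the same scopes. The number $p$ of cells is at most $r$ for disjoint scopes, and is less than $2^r$ in general. We write $N(X)$ for the set of vertices with a neighbour in $X$.

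A *connector* from $S_s$ to $S_t$ is one of two things:

- an edge, with its *tail* in $S_s$ and its *head* in $S_t$;
- a single vertex of $S_s\cap S_t$, which is both tail and head.

A *ring of width $k$* consists of a cyclic sequence of indices $t_1,\dots,t_m$, where $m\ge1$, and for each $i$ a *bundle* of $k$ connectors from $S_{t_i}$ to $S_{t_{i+1}}$. Connectors in one bundle are all of the same kind. The $mk$ connectors must be pairwise disjoint, and no edge may join two of them. The ring is *odd* if an odd number of its bundles consist of edges.

If an index repeats, an odd ring splits into two shorter rings, one of which is odd. We may therefore take the indices to be distinct. For disjoint scopes, an odd ring is then an induced matching that follows an odd cycle of scopes with $k$ edges at each step. The case $m=1$ is an induced matching inside a single scope.

### 2.1 Review of Two Tractable Cases

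An instance of SVC-B has a bipartite graph with sides $\mathcal J,\mathcal K$ and an objective $f(\boldsymbol u_{\mathcal J})+g(\boldsymbol u_{\mathcal K})$, with $f$ and $g$ submodular. Complementing the variables in $\mathcal K$ preserves submodularity and turns each covering constraint into a precedence constraint [6, 10, 11]. Submodular minimization under precedence constraints takes strongly polynomial time [14].

We also use the following classical result. A graph on at most $n$ vertices with no induced matching of $k$ edges has at most $n^{2k}$ maximal stable sets [2, 3]. They can be listed in polynomial time per set [15].

### 2.2 Covering One Link of an Odd Cycle

In this subsection the graph is *circular*: its vertices are partitioned into stable sets $V_a$, for $a\in\mathbb Z_\ell$ with $\ell\ge3$, and every edge joins consecutive sets. We call these sets cells too, and allow them to be empty. For $b=a\pm1$, the *link* $ab$ consists of the edges between $V_a$ and $V_b$. We write $J_a=J\cap V_a$.

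Given a stable set $J$, we want to cover some link by a set that avoids $J$ and has a short description. Define

$$\operatorname{cov}_{ab}(X)=(X\cap V_b)\ \cup\ \bigl(V_a\cap N(V_b\setminus X)\bigr).$$

This set always covers the link $ab$. Moreover,

$$X\cap J_b=\emptyset\ \text{ and }\ N(J_a)\cap V_b\subseteq X\quad\Longrightarrow\quad \operatorname{cov}_{ab}(X)\cap J=\emptyset.\tag{2}$$

A *formula* is built from the atoms $\emptyset$ and $N(v)$, for vertices $v$, using binary unions and the operators $\operatorname{cov}_{ab}$. Its *length* is the number of atoms and operators it contains.

For stable $J$, let $h_{ab}(J)=h_{ba}(J)$ be the least length of a formula whose value lies in $V_a\cup V_b$, covers the link $ab$, and avoids $J$. It has three properties.

- **(H1)** $h_{ab}(J)$ depends only on $J_a\cup J_b$, and does not increase when vertices are deleted from $J$.
- **(H2)** $h_{ab}(J)\le2$ if $J_a=\emptyset$.
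- **(H3)** Deleting one vertex from $J$ decreases $h_{ab}(J)$ by at most 3.

Property (H1) is immediate, and (H2) is witnessed by $\operatorname{cov}_{ab}(\emptyset)$. For (H3), suppose by symmetry that $v\in J_a$, and let $C$ be the value of an optimal formula for $J\setminus\{v\}$. Then $C$ contains $N(J_a\setminus\{v\})\cap V_b$, so $\operatorname{cov}_{ab}(C\cup N(v))$ avoids $J$ by (2).

Call a set *clear* of a matching $M$ if none of its vertices has a neighbour in $V(M)$. The next proposition adapts the familiar private-neighbour argument for finding induced matchings.

**Proposition 1.** *Let $M$ be an induced matching with at most $k$ edges in each link. Let $I$ be a stable set clear of $M$, and let $J\subseteq I$. Let $a$ and $c$ be the two cells next to $b$, in either order. If*

$$h_{ab}(I_a\cup J_b)\ >\ h_{ab}(J)+h_{bc}(J)+10k,\tag{3}$$

*then $k$ edges of the link $ab$ can be added to $M$ so that the result is an induced matching and $J$ is clear of it.*

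*Proof.* Let $C$ and $C'$ be the values of optimal formulas for $h_{ab}(J)$ and $h_{bc}(J)$. Let $D=V(M)\cap(V_a\cup V_c)$, so $|D|\le4k$. Put

$$X=C\cup C'\cup N(D),\qquad W=(N(I_a)\cap V_b)\setminus X.$$

The set $X$ avoids $J$. It contains every vertex of $V_b$ that has a neighbour in $J$ or in $V(M)$.

Choose an inclusion-minimal $Z\subseteq I_a$ with $W\subseteq N(Z)$. By (2), the set $\operatorname{cov}_{ab}(X\cup N(Z))$ avoids $I_a\cup J_b$. It has a formula of length at most

$$h_{ab}(J)+h_{bc}(J)+2|D|+2|Z|+2.$$

Hence (3) forces $|Z|\ge k$.

By minimality, each $z\in Z$ has a neighbour $w_z\in W$ that is adjacent to no other vertex of $Z$. Since cells are stable, any $k$ of the edges $zw_z$ form an induced matching. No $w_z$ has a neighbour in $J\cup V(M)$, because $w_z\notin X$. No $z$ has such a neighbour either, because $I$ is stable and clear of $M$. These $k$ edges can therefore be added. $\square$

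When (3) holds we say that $J$ *frees $ab$ at $b$*. To free a link, we will delete vertices from $I$ until both links at some cell have comparatively short formulas. The difficulty is that each deletion affects two links, and we must keep $h_e$ large on every link $e$ still to be used. On an odd cycle this can always be arranged.

**Proposition 2.** *Let $\gamma=40^6$. Suppose $\ell$ is odd, $U$ is a set of links, and $I$ is a stable set with $h_e(I)\ge\gamma k$ for all $e\in U$. Then some induced matching has $k$ edges in every link of $U$.*

*Proof.* We finish one link of $U$ per round, and call the remaining links of $U$ *open*. We maintain:

- an induced matching $M$, consisting of $k$ edges from each finished link;
- a stable set $I$ that is clear of $M$;
- a number $\lambda_e\le h_e(I)$ for each open link $e$.

Initially $M=\emptyset$ and $\lambda_e=\gamma k$.

In each round we find $J\subseteq I$ that frees an open link $ab$ and satisfies, for every open $e$,

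$$h_e(J)\ge\lambda_e/40,\qquad h_e(J)=h_e(I)\ \text{ unless $e$ is within two steps of }ab.\tag{4}$$

Steps are counted in the cyclic order of links. We then apply Proposition 1, replace $I$ by $J$, and divide $\lambda_e$ by 40 for the links within two steps of $ab$. While a link stays open, its number is divided at most four times. Thus the *threshold* $\theta_e=\lambda_e/8$ is always at least $200k$. It remains to find $J$.

Fix an order on the vertices. Call an open link $e$ *low* in a stable set if $h_e\le\theta_e$ there. To *shrink* cell $a$ in a stable set, delete the set's vertices in $V_a$ in order, stopping as soon as an open link at $a$ is low. This may happen before any deletion.

Call a cell *idle* if neither of its links is open. Shrinking an idle cell deletes all the set's vertices in that cell. Shrinking any other cell ends with a low link, by (H2). By (H3), any sequence of shrinkings that starts from $I$ preserves

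$$h_e\ge\theta_e-3\ge\lambda_e/40$$

for every open $e$.

Let $I^a$ be the result of shrinking only $a$ in $I$. Say that $a$ *points at* an adjacent cell $b$ if either $a$ is idle, or $ab$ is open and $h_{ab}(I^a)\le3\theta_{ab}$.

*Case 1: $\ell=3$ and all three links are open.* This is the first round, so the thresholds share a value $\theta$, and every $h_e(I)\ge8\theta$. Pick a cell $a$, and name the others $b,c$ so that $ab$ is low in $I^a$.

First suppose $h_{ac}(I^a)>3\theta$. Shrink $c$ in $I^a$ to obtain $J$. Now two links are low, and their values sum to at most $2\theta$.

- If these are $ab$ and $ac$, then $J$ frees $ca$ at $a$, since $h_{ca}(I_c\cup J_a)=h_{ac}(I^a)>3\theta$.
- If these are $ab$ and $bc$, then $J$ frees $ab$ at $b$, since $h_{ab}(I_a\cup J_b)=h_{ab}(I)\ge8\theta$.

Now suppose $h_{ac}(I^a)\le3\theta$. For the rest of this case, shrink with threshold $\theta/4$. Shrink $b$ in $I^a$ to obtain $J'$.

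If $h_{bc}(J')\le\theta$, take $J=J'$. The values of the two links at $c$ sum to at most $4\theta$, while $h_{ac}(I_a\cup J_c)=h_{ac}(I)\ge8\theta$. So $J$ frees $ac$ at $c$.

Otherwise $h_{bc}(J')>\theta$, and so $h_{ab}(J')\le\theta/4$. Shrink $c$ in $J'$ to obtain $J$. Two links now have value at most $\theta/4$.

- If these are $ab$ and $bc$, then $J$ frees $cb$ at $b$, since $h_{cb}(I_c\cup J_b)=h_{bc}(J')>\theta$.
- If these are $ab$ and $ac$, then $J$ frees $ca$ at $a$, since $h_{ca}(I_c\cup J_a)=h_{ac}(I^a)\ge\theta-3>\theta/2+10k$.

All values remain at least $\theta/4-3\ge\theta/5=\lambda_e/40$, so (4) holds.

*Case 2: Case 1 fails, and both neighbours $a,c$ of some non-idle cell $b$ point at $b$.* Take $J=I^a\cap I^c$.

No open link joins $a$ to $c$. If one did, we would have $\ell=3$ with $a$ and $c$ non-idle. Since they point at $b$, all three links would be open. Hence each open link is affected by at most one of the two shrinkings, and keeps value at least $\theta_e-3$.

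Name $a$ and $c$ so that $ab$ is open and has the largest threshold among the open links at $b$. Using (H2) if $c$ is idle, we get

$$h_{ab}(J)+h_{bc}(J)\le6\theta_{ab},\qquad h_{ab}(I_a\cup J_b)=h_{ab}(I)\ge8\theta_{ab}.$$

So $J$ frees $ab$ at $b$. Only the links at $a$ and $c$ have changed, which gives (4).

*Case 3: Cases 1 and 2 both fail.* Call a cell $a$ *forward* if the link from $a$ to $a+1$ is open and is low in $I^a$. Some cell is non-idle, so after reversing the cycle if necessary, some cell is forward.

If $a$ is forward, it points at the non-idle cell $a+1$. Since Case 2 fails, $a+2$ does not point at $a+1$. Hence $a+2$ is non-idle, and its shrinking is stopped by its other link. That is, $a+2$ is forward.

Because $\ell$ is odd, steps of two reach every cell. So every cell is forward and none points backward. In particular all links are open, this is the first round, and the thresholds share a value $\theta$. Also $\ell\ge5$.

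Take consecutive cells $z,a,b,c$ in forward order, and shrink $a$ in $I^b$ to obtain $J$. By (H1), this stops no later than shrinking $a$ in $I$. Hence

$$h_{za}(J)\ge h_{za}(I^a)>3\theta,$$

so the link that stopped the shrinking is $ab$. Thus $ab$ is low in $J$. So is $bc$, because $b$ is forward. Finally, $b$ does not point at $a$, so

$$h_{ab}(I_a\cup J_b)=h_{ab}(I^b)>3\theta\ge2\theta+10k.$$

Therefore $J$ frees $ab$ at $b$. Only the links at $a$ and $b$ have changed, which gives (4). $\square$

### 2.3 Transforming SVC to SVC-B

We return to scoped graphs. A *restriction* fixes some of the variables, subject to the rule that every neighbour of a variable fixed to 0 is fixed to 1. What remains is an SVC instance on the subgraph induced by the free variables.

**Theorem 1.** *Given $k\ge1$ and a scoped graph with $p$ cells and no odd ring of width $k$, one can compute in time $n^{O(p^2k)}$ a list of restrictions such that*

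1. *every vertex-cover extends a listed restriction, and*
2. *each listed restriction leaves an instance of SVC-B, whatever the terms $f_t$ are.*

*Hence SVC can be solved exactly in time $n^{O(p^2k)}$. The constants are absolute.*

*Proof.* We build a branching tree. At each node we work with the scoped graph induced by the free variables, which still has no odd ring of width $k$. We apply the first of the following rules that is available.

*Rule A: some cell contains an edge.* The cell has no induced matching of $k$ edges, since that would be an odd ring with $m=1$. Branch over its at most $n^{2k}$ maximal stable sets, fixing the rest of the cell to 1. The zeros of a cover form a stable set, so every cover extends some branch.

*Rule B: some nonempty cell has fewer than $k$ vertices.* Branch over all assignments to this cell, fixing the neighbours of its zeros to 1.

If neither rule applies, form the *cell graph* $T$. Its nodes are the nonempty cells and the term indices. Two cells are joined by a *link* if some edge runs between them. Each term is joined to the cells in its scope, and these edges of $T$ are not links. Call a cycle of $T$ *odd* if it has an odd number of links.

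*Rule C: $T$ has an odd cycle.* A chord splits an odd cycle into two shorter cycles, one of which is odd. So we can find a chordless odd cycle $O$. Let $U$ be its set of links, and let $G_O$ be the subgraph induced by its cells. Since $O$ is chordless, every edge of $G_O$ belongs to a link in $U$.

We view $G_O$ as a circular graph of odd length. If $O$ has no term nodes, it already is one. Otherwise replace each term node by an empty cell, and double one empty cell if needed to make the length odd. The length is at most $2p+1$, so there are $n^{O(k)}$ formulas of length below $\gamma k$. Branch over those whose value covers a link of $U$, fixing the vertices of that value to 1.

Suppose some vertex-cover extends no branch, and let $I$ be its set of zeros in $G_O$. Then $h_e(I)\ge\gamma k$ for all $e\in U$. Proposition 2 gives an induced matching with $k$ edges in every link of $U$. Use these as edge bundles.

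From each cell that lies between two term nodes of $O$, take $k$ vertices as a vertex bundle. They exist because Rule B does not apply, and they are isolated in $G_O$.

Going around $O$, consecutive bundles meet either at a term node or in a common cell. In the second situation, use any term whose scope contains that cell. We obtain a ring of width $k$ with $|U|$ edge bundles. It is odd, which is a contradiction. So Rule C loses no cover.

If no rule applies, $T$ has no odd cycle. We can then 2-colour its nodes so that links join different colours and all other edges join equal colours. Give each free vertex the colour of its cell. The graph is bipartite, and each term depends on only one side. This is an instance of SVC-B, and we list the restriction.

Rule A makes a cell stable, Rule B removes a cell, and Rule C removes a link. None of these changes is ever undone. The depth is therefore at most $2p+\binom p2$, and each node has $n^{O(k)}$ children. $\square$

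In summary, the algorithm is as follows.

---

MINIMIZE-BY-SVCB($\rho$), where $\rho$ is a restriction, initially empty

---

1. **if** Rule A, B or C applies to the free variables **then**
2. &emsp;let $\rho_1,\dots,\rho_s$ be the branches of the first rule that applies
3. &emsp;**return** the cheapest of the covers MINIMIZE-BY-SVCB($\rho_i$)
4. 2-colour the cell graph and solve the resulting SVC-B instance
5. **return** its solution, extended by $\rho$

---

### 2.4 Hardness from Odd Rings

A wide odd ring makes the problem hard on any scoped graph that contains it. The case $m=1$ is essentially the known hardness on a matching [9, 10, 11]. We reduce the general case to it by using the other terms to copy values around the ring. Hiding a one-point perturbation in a submodular function is a standard device; see, for example, [7].

**Theorem 2.** *Suppose a scoped graph has an odd ring of width $k$.*

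1. *Any randomized algorithm that solves every instance (1) on it with probability at least $2/3$ needs at least $\frac23\,2^k-1$ evaluations in the worst case.*
2. *Given the ring, MAX-CUT on $k$ vertices reduces to (1) with explicit quadratic submodular terms.*

*Proof.* Let $\alpha_{is}$ and $\beta_{is}$ be the tail and head of connector $s$ in bundle $i$. Define

$$\Pi(\boldsymbol u)=\sum_{\text{edge connectors }(i,s)}(u_{\alpha_{is}}+u_{\beta_{is}}-1)\ +\ \sum_{i=1}^{m-1}\sum_{s=1}^k\,[\,u_{\beta_{is}}\ne u_{\alpha_{i+1,s}}\,].$$

The first sum is linear. Each summand of the second is a submodular quadratic within $S_{t_{i+1}}$. On vertex-covers, $\Pi$ is a nonnegative integer. Let

$$\boldsymbol y=(u_{\alpha_{11}},\dots,u_{\alpha_{1k}},\,u_{\beta_{m1}},\dots,u_{\beta_{mk}}),$$

a vector of $2k$ distinct variables in $S_{t_1}$.

In a cover with $\Pi=0$, values flip across edge connectors and are copied at every other step. Since the ring is odd, $\boldsymbol y=(\boldsymbol z,\bar{\boldsymbol z})$ for some $\boldsymbol z\in\{0,1\}^k$. Every $\boldsymbol z$ occurs, because the ring is induced and all other vertices can be placed in the cover.

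For any submodular $g$, the objective $(k^2+1)\Pi(\boldsymbol u)+g(\boldsymbol y)$ has the form (1). For the first claim, choose $\boldsymbol z^*$ uniformly at random and set

$$g(\boldsymbol y)=|\boldsymbol y|\,(2k-|\boldsymbol y|)-[\,\boldsymbol y=(\boldsymbol z^*,\bar{\boldsymbol z}^*)\,],\tag{5}$$

where $|\boldsymbol y|$ counts ones. All mixed second differences of the first part equal $-2$, and the perturbation changes each by at most 1. So $g$ is submodular. Since $g\ge0$, the optimal covers are exactly those with $\Pi=0$ and $\boldsymbol z=\boldsymbol z^*$.

Fix the random choices of an algorithm that makes at most $q$ evaluations, and run it without the perturbation. Its evaluations and its output involve at most $q+1$ candidates for $\boldsymbol z^*$. For every other $\boldsymbol z^*$ it runs identically and fails. Hence $(q+1)/2^k\ge2/3$.

For the second claim, let $H$ be a graph on $\{1,\dots,k\}$ and set

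$$g(\boldsymbol y)=-\sum_{ss'\in E(H)}(y_s\,y_{k+s'}+y_{s'}\,y_{k+s}).$$

Since $-k^2\le g\le0$, every optimum has $\Pi=0$. There, $-g(\boldsymbol z,\bar{\boldsymbol z})$ is the size of the cut defined by $\boldsymbol z$. $\square$

A class of scoped graphs is *hereditary* if it is closed under isomorphism and vertex deletion.

**Corollary 1.** *Fix $r$, and consider a hereditary class of scoped graphs with $r$ scopes.*

1. *If its odd rings have bounded width, SVC on the class is solvable in polynomial time.*
2. *Otherwise SVC on the class is NP-hard, even for quadratic terms, and needs $2^{\Omega(n/r)}$ evaluations on arbitrarily large members.*

*Proof.* The first part is Theorem 1. In the second part, the class contains odd rings of every width $k$ as members, each with at most $2rk$ vertices. Theorem 2 gives the evaluation bound.

For NP-hardness we must also construct such members. Split a ring with distinct indices into $k$ *strands*, each containing one connector from every bundle. The type of a strand records the index sequence, the kinds of its connectors, and the scopes containing each of its vertices. There are finitely many types, so one type occurs arbitrarily often within a single ring. By heredity, the disjoint union of $k$ strands of this type belongs to the class for every $k$. Apply Theorem 2 to these graphs. $\square$

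### 2.5 Two Extremal Cases

For disjoint scopes, Theorem 1 gives time $n^{O(r^2k)}$. We first show that this exponent has the right order, without any complexity assumption.

**Proposition 3.** *Fix $r\ge3$ and $k\ge1$, and let $d=k\binom{r-1}2$. There are arbitrarily large scoped graphs with $r$ disjoint scopes and no odd ring of width $k+1$ on which SVC needs $\Omega\bigl((n/4d)^d\bigr)$ evaluations.*

*Proof.* A *half-graph* has vertices $v_1,\dots,v_q,w_1,\dots,w_q$ and edges $v_iw_j$ for $i\ge j$. It has a perfect matching but no induced matching of two edges. The $q+1$ sets $\{v_1,\dots,v_s,w_{s+1},\dots,w_q\}$ are maximum stable sets.

Between each pair of the scopes $S_1,\dots,S_{r-1}$ place $k$ half-graphs, all vertex-disjoint. Give each of their vertices $x$ a new pendant neighbour $x'\in S_r$. Then $n=4qd$.

The scopes are disjoint and stable, so every odd ring has a bundle between two of $S_1,\dots,S_{r-1}$. That bundle uses at most one edge from each half-graph. Hence the width is at most $k$.

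Summing over half-graph vertices $x$, put

$$\Pi(\boldsymbol u)=\sum_x(u_x+u_{x'}-1)+\Bigl(\sum_xu_x-qd\Bigr).$$

Both parts are nonnegative on covers. The covers with $\Pi=0$ give at least $(q+1)^d$ distinct vectors $\boldsymbol y=\boldsymbol u_{S_r}$, each with $qd$ ones among $2qd$ entries. Hide one of them as in (5), with $qd$ in place of $k$. The proof of Theorem 2 then gives the bound $\frac23(q+1)^d-1$. $\square$

Next we show that Proposition 2 needs its parity assumption, even if formulas are replaced by any other family of descriptions.

A family of sets *separates* a graph if, for every clique $A$ and every stable set $B$ disjoint from $A$, some member contains $A$ and avoids $B$. By [4, Corollary 3], there are graphs on $q$ vertices, for arbitrarily large $q$, whose separating families all have size $q^{\tilde\Omega(\log q)}$. Here $\tilde\Omega$ hides powers of $\log\log q$.

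**Proposition 4.** *There are arbitrarily large circular graphs with $\ell=4$ in which no induced matching has two edges in every link, and for which the following holds. If $\mathcal C$ is a family of sets, each covering some link, and every stable set avoids a member of $\mathcal C$, then $|\mathcal C|\ge n^{\tilde\Omega(\log n)}$.*

*Proof.* Let $\Gamma$ be one of the graphs from [4], and let $V_1,\dots,V_4$ be copies of its vertex set. Add the following edges:

- $x_2x_3$ and $x_4x_1$ for every vertex $x$;
- $x_1y_2$ whenever $x,y$ are distinct and non-adjacent in $\Gamma$;
- $x_3y_4$ whenever $x,y$ are adjacent in $\Gamma$.

For $x\ne y$, some edge joins $x_2x_3$ to $y_4y_1$. So no induced matching has two edges in every link.

Let $A$ be a clique and $B$ a disjoint stable set of $\Gamma$. The union of copies $A_1\cup A_2\cup B_3\cup B_4$ is stable, so it avoids some $C\in\mathcal C$.

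If $C$ covers link 23, then $\{x:x_2\notin C\}$ contains $A$ and avoids $B$. Link 41 is symmetric.

If $C$ covers link 12, then $\{x:x_1,x_2\notin C\}$ is a clique containing $A$. Deleting at most one vertex makes it avoid $B$. If $C$ covers link 34, then $\{x:x_3,x_4\notin C\}$ is a stable set containing $B$. Delete at most one vertex to make it avoid $A$, and take the complement.

Thus $\mathcal C$ yields a separating family for $\Gamma$ of size $O(n|\mathcal C|)$. $\square$

## 3 Applications

Theorem 1 is a classification result. The constant $\gamma$ is very large, and we make no claim that the algorithm is practical. A bound on the number of terms is also essential: with one scope per vertex there are no odd rings, and (1) includes weighted vertex-cover on an arbitrary graph.

### 3.1 Energies with Pattern Potentials

Delong *et al.* [6] study binary energies of the form

$$F(\boldsymbol x)=\sum_i a_ix_i-\sum_{j\in\mathcal V}b_j\prod_{i\in P_j}x_i\prod_{i\in Q_j}\bar x_i,\qquad b_j\ge0,\quad P_j\cap Q_j=\emptyset.\tag{6}$$

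Two patterns *conflict* if they require opposite values of some variable. For $a_i\ne0$, let $R_i$ be the set of patterns that require the more expensive value of $x_i$. By [6, Theorem 1], minimizing $F$ is equivalent to SVC on the conflict graph with objective

$$\sum_{j\in\mathcal V}b_ju_j-\sum_{i:\,a_i\neq0}|a_i|\prod_{j\in R_i}u_j.\tag{7}$$

**Corollary 2.** *Suppose groups $S_1,\dots,S_r$ cover the patterns, and each $R_i$ lies within a group. If the resulting scoped conflict graph has $p$ cells and no odd ring of width $k$, then $F$ can be minimized exactly with $|\mathcal V|^{O(p^2k)}$ minimum cuts.*

*Proof.* Objective (7) has the form (1), so Theorem 1 applies. After variables are fixed, all monomials of degree at least two still have non-positive coefficients. Such SVC-B instances reduce to minimum cut [6, Proposition 1]. $\square$

The number of cuts depends on the number of patterns but not on the number of variables $x_i$. The tractable case in [6, Proposition 3] corresponds to two disjoint stable groups and $k=1$.

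The hard instances of Theorem 2(2) are also pattern energies. To realize one, introduce a variable with $a_i=0$ for each edge, required to be 1 by one end and 0 by the other. For each negative monomial, introduce a variable with $a_i>0$ that exactly the patterns of that monomial require to be 1. Use the $b_j$ for the positive linear coefficients. So the boundary between polynomial time and NP-hardness in Corollary 1 also holds for energies (6).

### 3.2 Weighted Vertex-Cover in Coloured Graphs

A linear objective splits over any partition of the vertices. Theorem 1 therefore has a purely graph-theoretic consequence, which we state for three colours.

**Corollary 3.** *Suppose a properly 3-coloured graph has no induced matching with $k$ edges between each pair of colours. Then one can list, in time $n^{O(k)}$, a family of induced bipartite subgraphs such that every stable set lies in one of them. In particular, minimum-weight vertex-cover is solvable in time $n^{O(k)}$.*

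*Proof.* The graph is circular with $\ell=3$. By Proposition 2, every stable set avoids a cover of some link that has a formula of length below $\gamma k$. Deleting this cover leaves a bipartite graph. $\square$

This class contains all bipartite graphs, and all 3-coloured graphs with no induced matching of $k$ edges. It also contains graphs in which every pair of colours has a large induced matching.

For an example, take three disjoint bipartite graphs $B_{12},B_{23},B_{13}$, coloured as their indices indicate. Join two vertices whenever they have different colours and lie in different graphs. The edges between colours 1 and 2 then consist of $B_{12}$ and three complete bipartite graphs. So an induced matching with four such edges uses an edge of $B_{12}$. The same holds for $B_{23}$, and every edge of $B_{12}$ is joined to every edge of $B_{23}$. Corollary 3 therefore applies with $k=4$, whatever the three bipartite graphs are.
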